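\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[shortlabels]{enumitem}
\usepackage[authoryear,round]{natbib}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\G}{\mathbb G}
\newcommand{\T}{\mathbb T}
\newcommand{\U}{\mathbb U}
\newcommand{\Po}{\mathcal P}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\spn}{span}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\title{A Donsker Theorem for Persistence Diagrams\\
of Samples from Non-Flat Densities:\\
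Averaged Stabilization and Inference from One Diagram}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The points of a persistence diagram are dependent, so population
inference counts a whole diagram as one observation. We show that the
diagram of one large i.i.d.\ point cloud nevertheless obeys a Donsker
theorem. Let $n$ points be drawn from a bounded density on $\R^d$ that is
H\"older continuous in $L^1$. Suppose that the density is non-flat, meaning
that its value at a sample point has a H\"older distribution function. Every
compactly supported law observed with Gaussian noise qualifies. On any
bounded birth--death frame at the sampling scale $n^{-1/d}$, the centered
persistent Betti numbers, divided by $\sqrt n$, converge uniformly in law
to a H\"older continuous Gaussian field, at a polynomial rate. This holds
for \v Cech and Vietoris--Rips filtrations in every dimension and degree,
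over every field, and without any subcriticality condition. Without
non-flatness, and in particular for uniform samples, we prove the same
result for the planar \v Cech filtration, and in general after removing a
set of arbitrarily small area from the frame. The main step is a
stabilization bound of order $1/R$ at radius $R$ that holds on average over
the intensity. When the limit is nonzero and the density can be estimated
at a polynomial rate, the whole-frame theorem gives simultaneous confidence
bands from a single cloud. These bands also cover landmark embeddings whose
landmarks are chosen from the same data.
\end{abstract}

\section{Introduction}

A persistence diagram lists the scales at which the components, loops, and
voids of a data set appear and disappear. The diagram of $n$ random points
in $\R^d$ typically has order $n$ points of its own, so it looks like a large
sample from the birth--death plane. Its points are dependent, however. For
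this reason \citet{BMMV} base their inference for landmark embeddings on
many independent diagrams, with landmarks chosen independently of the data
under test. Replication is unavoidable for an arbitrary diagram law. We ask
what one diagram can deliver when it is computed from an i.i.d.\ point cloud.

For an ordinary sample, simultaneous inference rests on Donsker's theorem
for the empirical distribution function. The distribution function of a
diagram is its persistent Betti function. Dilate the cloud by $n^{1/d}$, so
that typical spacings are of order one, and let $\beta_n(s,t)$ count the
features born by time $s$ that die after time $t$. The analogue of the
empirical process is
\[
\G_n(s,t)=\frac{\beta_n(s,t)-\E\beta_n(s,t)}{\sqrt n},
\qquad 0\le s\le t\le L .
\]
Its finite-dimensional distributions are known to be asymptotically
Gaussian \citep{HST,KP}. The difficulty is tightness. One new point can
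create or fill a cycle of arbitrarily large extent, and its effect may then
depend on distant points. In degree zero, two-arm estimates from percolation
theory control this dependence. We know of no comparable estimate in
general degree.

Our main result is a uniform Gaussian approximation. Suppose that the
sampling density $f$ is bounded, H\"older continuous in $L^1$, and satisfies
\[
\sup_a\Pr\{a\le f(X)\le a+h\}\le Mh^\gamma,\qquad X\sim f,\quad h>0,
\]
for some $M$ and $\gamma>0$. Then $\G_n$ can be coupled with a H\"older
continuous Gaussian field $\G$ so that
\[
\Pr\Big\{\sup_{0\le s\le t\le L}|\G_n(s,t)-\G(s,t)|>Cn^{-c}\Big\}\le Cn^{-c}.
\]
The dimension, the homological degree, the coefficient field, and the fixed
frame size $L$ are arbitrary. The condition on $f(X)$ can be dropped for the
planar \v Cech filtration. It can also be dropped in general if a
deterministic set of arbitrarily small area is removed from the frame. We do
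not settle the whole-frame statement for flat densities in the remaining
cases.

The proof avoids locating any critical scale. A persistent Betti number is
a signed sum of four matrix ranks. The effect of a new point on each rank
lies between two local quantities, computed in a cube of side $R$ with free
and with wired boundary conditions. Their difference is the increment of a
quantity that increases with the point set and is of surface order. The
local quantities can therefore disagree only with probability $O(1/R)$, on
average over the intensity. A non-flat density performs this average
automatically, because different parts of the cloud have different
intensities.

The Gaussian approximation is uniform over small perturbations of $f$. It
therefore justifies a smoothed bootstrap band for the whole mean Betti
function, provided the limit is nonzero and $f$ can be estimated at a
polynomial rate. On the coverage event, all additive landmark embeddings
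supported in the frame are controlled at once, so no pilot sample is needed.

\paragraph{Related work.}
Central limit theorems at fixed scales are due to \citet{YSA} for Betti
numbers and to \citet{HST} for persistent Betti numbers. They use the
stabilization method of \citet{PY}. \citet{KP} treat inhomogeneous and
binomial samples and give a qualitative strong stabilization theorem,
without a tail bound. \citet{Tada} gives an algebraic treatment that includes
Gibbs processes, and \citet{RKP} introduce the smoothed bootstrap for
finitely many persistent Betti numbers.

The closest functional limit theorems remove long-range dependence by
assumption. \citet{BCHS} work in the plane and keep only features of bounded
spatial extent. \citet{KH} use windows that grow in one direction only.
Functional results without such restrictions are known for the Euler
characteristic, which is a sum of local terms \citep{TO,KRP}. To our
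knowledge, the results below give the first functional limit theorem, and
the first rate of normal approximation, for persistent Betti numbers of
general degree in full-dimensional windows beyond the subcritical range.

Several ingredients have precedents. Monotonicity of rank increments in the
window appears in \citet{HST}, and \citet{KP} use a stabilization radius of
the same kind as ours. The link between boundary conditions and
differentiability of a free energy is classical \citep{AKN,Grimmett}. That a
varying intensity confines critical behavior to a thin layer is the idea of
gradient percolation \citep{Nolin}. Rates of normal approximation have been
derived from quantitative stabilization by \citet{CS} and \citet{LPY}.
Finally, \citet{Local} construct simultaneous landmark bands from many
independent diagrams, for a landmark family fixed independently of them.

\paragraph{Organization of the paper.}
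Section~\ref{sec:objects} defines the process and the sampling assumptions.
Section~\ref{sec:interface} states the stabilization bounds, and
Section~\ref{sec:prob} states the limit theory. Section~\ref{sec:bands}
gives the statistical consequences, and Section~\ref{sec:disc} discusses
what remains open. All proofs are in the appendices.

\section{Persistence Diagrams as Empirical Processes}
\label{sec:objects}

\subsection{Filtrations and persistent Betti numbers}

Fix a dimension $d\ge1$, a degree $q\ge0$, a field $\mathbb F$, and $L>0$. A
configuration is a finite subset $\xi$ of $\R^d$.

\begin{definition}[Filtration rule]
A filtration rule is a measurable function $\kappa$ from nonempty finite
subsets of $\R^d$ to $[0,\infty)$ that is nondecreasing under inclusion,
is translation invariant, and satisfies
\[
\kappa(a\sigma)=a\kappa(\sigma)\quad(a>0),\qquad
\diam\sigma\le2\kappa(\sigma).
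\]
It defines the complexes $K_t(\xi)=\{\sigma\subseteq\xi:\kappa(\sigma)\le t\}$.
\end{definition}

The radius of the smallest enclosing ball gives the \v Cech filtration.
Half the diameter gives the Vietoris--Rips filtration. We fix one rule. The
frame is $\T=\{(s,t):0\le s\le t\le L\}$, with the maximum norm $|\cdot|$.
For $u=(s,t)\in\T$, put
\[
\beta^u(\xi)=\operatorname{rank}\{H_q(K_s(\xi);\mathbb F)\to H_q(K_t(\xi);\mathbb F)\}.
\]
This counts the diagram points with birth at most $s$ and death greater than
$t$. The number of diagram points in a rectangle $(s,s']\times(t,t']$ with
corners in $\T$ is an alternating sum of four such values.

\subsection{Sampling assumptions}

For an i.i.d.\ sample $X_1,\dots,X_n$, write
\[
\beta_n(u)=\beta^u\big(n^{1/d}\{X_1,\dots,X_n\}\big),\qquad
\G_n=n^{-1/2}(\beta_n-\E\beta_n).
\]
The process $\G_n^{\rm Po}$ is defined in the same way from a Poisson number
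of sample points with mean $n$. In the assumptions, $f$ is a probability
density, $X\sim f$, $M\ge2$, and $0<\gamma\le1$. Each assumption remains true
when $M$ is increased or $\gamma$ is decreased, so we use common constants.

\begin{assumption}[Regular density]\label{ass:reg}
We have $f\le M$ and $\int|f(x+h)-f(x)|\,dx\le M\|h\|^\gamma$ for all
$h\in\R^d$.
\end{assumption}

\begin{assumption}[Non-flat density]\label{ass:flat}
We have $\Pr\{a\le f(X)\le a+h\}\le Mh^\gamma$ for all $a\ge0$ and $h>0$.
\end{assumption}

Every bounded density of bounded variation is regular. The uniform density
on a cube is regular and violates Assumption~\ref{ass:flat}.

\begin{example}[A shape observed with noise]\label{ex:noise}
Let $X$ be the sum of a bounded random vector and an independent
$N(0,\varsigma^2I_d)$ vector, with $\varsigma>0$. Its density satisfies
Assumptions~\ref{ass:reg} and~\ref{ass:flat} for some $M$ and $\gamma$.
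\end{example}

\section{Stabilization as an Interface}
\label{sec:interface}

The limit theory needs one quantitative locality property. We first state
that property and then give conditions under which it holds.

\subsection{Local certificates}

Write $D_yF(\xi)=F(\xi\cup\{y\})-F(\xi)$ and $Q_R=[-R,R]^d$. Let
$\Po_\lambda$ be a Poisson process on $\R^d$ with constant intensity $\lambda$.

\begin{definition}[Certificate]
A certificate of radius $R$ at $u\in\T$ is a measurable family $\mathcal C$
of configurations in $Q_R$ such that every configuration $\xi$ satisfies
\[
\xi\cap Q_R\in\mathcal C\quad\Longrightarrow\quad
D_0\beta^u(\xi)=D_0\beta^u(\xi\cap Q_R).
\]
Its failure probability is
$p_{u,R}(\lambda)=\Pr(\Po_\lambda\cap Q_R\notin\mathcal C)$.
\end{definition}

A certificate gives one of any larger radius with the same failure
probability.

\begin{assumption}[Averaged polynomial stabilization]\label{ass:stab}
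The set $\U\subseteq\T$ is compact. For every $u\in\U$ and $R\ge1$, there is
a certificate of radius $R$ at $u$ with $\E\,p_{u,R}(f(X))\le MR^{-\gamma}$.
\end{assumption}

\subsection{Averaging over the intensity}

Let $F_1$ be the number of $q$-simplices of $K_s$, and let $F_2$ be the rank
of their boundary matrix. Let $F_3$ be the rank of the boundary matrix of the
$(q+1)$-simplices of $K_t$. Let $F_4$ be the rank of that matrix after the rows
belonging to $K_s$ are deleted. The $q$-cycles of $K_s$ form a space of
dimension $F_1-F_2$. Those that bound in $K_t$ form a subspace of dimension
$F_3-F_4$. Hence
\begin{equation}\label{eq:ranks}
\beta^u=F_1-F_2-F_3+F_4 .
\end{equation}
The next theorem is proved for each of these ranks separately.

\begin{theorem}[Stabilization on average]\label{thm:avg}
There is $C=C(d,q,L,M)$ with the following property. For every $u\in\T$ and
$R\ge\max(1,8L)$, there is a certificate of radius $R$ at $u$ such that
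\[
\int_0^Mp_{u,R}(\lambda)\,d\lambda\le\frac CR,\qquad
p_{u,R}(\lambda)\le C\lambda\quad(0\le\lambda\le M).
\]
Moreover, every probability measure $\mu$ on $[0,M]$ satisfies
\[
\int p_{u,R}\,d\mu\le C\sup_a\mu\big([a,a+1/R]\big).
\]
\end{theorem}

The intensities at which stabilization is slow may depend on $u$. The last
bound does not, and this is what permits a result on the whole frame.

\begin{theorem}[Verification of the interface]\label{thm:verify}
Let $f$ be a bounded density. Assumption~\ref{ass:stab} holds, with suitable
constants, in each of the following cases.
\begin{enumerate}[(i)]
\item Assumption~\ref{ass:flat} holds and $\U=\T$.
\item The dimension is $d=2$, the filtration is \v Cech, and $\U=\T$.
\item A number $\varepsilon>0$ is given, and $\U$ is a suitable deterministic
compact set such that $\T\setminus\U$ has area less than $\varepsilon$.
\end{enumerate}
\end{theorem}

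\subsection{Flat densities and the law of large numbers}

The remaining case is closely tied to the smoothness of a first-order limit.

\begin{proposition}[A criterion for flat densities]\label{prop:flat}
The limits $\rho_j(\lambda;u)=\lim_{R\to\infty}R^{-d}\,\E
F_j(\Po_\lambda\cap[0,R]^d)$ exist. Put $\rho=\rho_1-\rho_2-\rho_3+\rho_4$.
\begin{enumerate}[(i)]
\item Suppose each $\rho_j(\cdot;u)$ has a H\"older continuous derivative on
$[0,M+1]$, uniformly in $u\in\T$. Then Assumption~\ref{ass:stab} holds on
$\T$, with suitable constants, for every density $f\le M$.
\item Suppose that, for the uniform density on $[0,1]^d$, the process
$\G_n^{\rm Po}$ converges weakly in $\ell^\infty(\T)$ to a process with
continuous paths. Then $\rho(\cdot;u)$ is continuously differentiable on
$[0,1]$ for every $u\in\T$.
\end{enumerate}
\end{proposition}

The results of this section are proved in Appendix~\ref{app:stab}.

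\section{Probabilistic Theory for a Single Diagram}
\label{sec:prob}

We first describe the limiting covariance. Put
$\Delta_R^u(\xi)=D_0\beta^u(\xi\cap Q_R)$. For a Poisson process $\eta$ and
$r\in[0,1]$, obtain $\eta^r$ by retaining each point with probability $r$ and
adding an independent Poisson process with $1-r$ times the intensity. Define
\begin{align*}
\Sigma_R(u,u')&=\int f(x)\int_0^1
\E\big\{\Delta_R^u(\Po_{f(x)})\,\Delta_R^{u'}(\Po_{f(x)}^r)\big\}\,dr\,dx,\\
m_R(u)&=\int f(x)\,\E\Delta_R^u(\Po_{f(x)})\,dx .
\end{align*}
For use with the bootstrap, we allow the sample to come from any density $g$
with
\begin{equation}\label{eq:near}
g\le M,\qquad\|g-f\|_1\le Mn^{-\gamma}.
\end{equation}

\begin{theorem}[Uniform Gaussian approximation]\label{thm:main}
Suppose Assumptions~\ref{ass:reg} and~\ref{ass:stab} hold. As $R\to\infty$,
the functions $\Sigma_R$ and $m_R$ converge uniformly on $\U^2$ and $\U$ to
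limits $\Sigma$ and $m$. There is a centered Gaussian field $\G$ on $\U$ with
H\"older continuous paths and covariance $\Sigma(u,u')-m(u)m(u')$. There are
constants $C,c>0$ such that, for every $n$ and every sampling density $g$
satisfying \eqref{eq:near}, the processes can be coupled with
\[
\Pr\Big\{\sup_{u\in\U}|\G_n(u)-\G(u)|>Cn^{-c}\Big\}\le Cn^{-c}.
\]
The same holds for $\G_n^{\rm Po}$, with limiting covariance $\Sigma$.
\end{theorem}

Combining this with Theorem~\ref{thm:verify} removes the stabilization
hypothesis.

\begin{corollary}[Donsker theorem]\label{cor:donsker}
Let the sample come from a density satisfying Assumption~\ref{ass:reg}. If
Assumption~\ref{ass:flat} holds, or if the filtration is planar \v Cech, then
$\G_n$ and $\G_n^{\rm Po}$ converge weakly in $\ell^\infty(\T)$ to H\"older
continuous Gaussian fields. Without either condition, they converge in
$\ell^\infty(\U)$ for deterministic compact sets $\U$ whose complements in
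$\T$ have arbitrarily small area.
\end{corollary}

The coupling also gives a Berry--Esseen bound of order $n^{-c}$ for
$\beta_n(u)$ at every $u\in\U$ with $\Var\G(u)>0$. Exact coverage of a band
requires only that the variance be positive somewhere.

\begin{proposition}[Nondegeneracy]\label{prop:nondeg}
Under the assumptions of Theorem~\ref{thm:main} with $\U=\T$, let the
filtration be \v Cech or Vietoris--Rips and let $q\le d-1$. Then
$\Var\G(L,L)>0$.
\end{proposition}

\begin{remark}[Scope]
The frame corresponds to radii at most $Ln^{-1/d}$ in the original cloud. The
theorem describes the numerous features at this scale. A bounded number of
macroscopic features has no effect on the limit. The process is centered at
its finite-sample mean, and we have not tried to optimize $c$.
\end{remark}

The proofs are in Appendix~\ref{app:prob}.

\section{Confidence Bands and Geometric Certificates}
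\label{sec:bands}

Let the sample come from $f$, and let $\widehat f_n$ be a probability density
estimated from it. Compute $\beta_n^*$ from $n$ fresh draws from
$\widehat f_n$. For $0<\alpha<1$, let $\widehat c_n$ be the conditional
$(1-\alpha)$ quantile of $\sup_\T|\beta_n^*-\E^*\beta_n^*|$, where $\E^*$
denotes expectation given the sample.

\begin{theorem}[A band from one point cloud]\label{thm:band}
Suppose Assumptions~\ref{ass:reg} and~\ref{ass:stab} hold with $\U=\T$, and
$\G$ is not identically zero. Suppose $g=\widehat f_n$ satisfies
\eqref{eq:near}, for some fixed constants, with probability tending to one.
Then $\widehat c_n/\sqrt n$ converges in probability to the $(1-\alpha)$
quantile of $\sup_\T|\G|$, and
\[
\Pr\Big\{\sup_{u\in\T}|\beta_n(u)-\E\beta_n(u)|\le\widehat c_n\Big\}
\longrightarrow1-\alpha .
\]
If $\E\|X\|<\infty$, the histogram with bin side $n^{-1/(2d)}$ satisfies the
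condition on $\widehat f_n$.
\end{theorem}

All the hypotheses hold in Example~\ref{ex:noise} for the \v Cech and
Vietoris--Rips filtrations with $q\le d-1$.

Let $\Lambda_n$ be the counting measure of the diagram of the dilated cloud.
A landmark configuration $\nu$ consists of centers $p_k$, radii $r_k$, and
weights $w_k$. We require the square of center $p_k$ and half-side $r_k$ to
lie in $\T$. As in \citet{PALACE}, the embedding of a measure $\mu$ has
coordinates
\[
T_\nu[\mu]_k=w_k\int(r_k-|z-p_k|)_+\,d\mu(z).
\]

\begin{corollary}[Selected landmarks and transport separation]\label{cor:cert}
\leavevmode
\begin{enumerate}[(i)]
\item On the coverage event of Theorem~\ref{thm:band}, every landmark
configuration satisfies
\[
\big\|T_\nu[\Lambda_n]-T_\nu[\E\Lambda_n]\big\|_2
\le4\widehat c_n\Big(\sum_kw_k^2r_k^2\Big)^{1/2}.
\]
\item Mark the quantities for a second cloud of size $n$ by primes, and
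suppose both bands cover. If
\[
\beta_n(s,t)-\beta_n'(s+\tau,t-\tau)>\widehat c_n+\widehat c_n'
\]
for some $(s,t)\in\T$ and $0<\tau\le(t-s)/2$, then every transport of
$\E\Lambda_n$ to $\E\Lambda_n'$ moves some mass farther than $\tau$. Here mass
may be sent to or taken from the diagonal.
\end{enumerate}
\end{corollary}

Both statements are simultaneous, so $\nu$ and $(s,t,\tau)$ may be chosen
after inspecting the diagrams. Failure of the inequality in (ii) is
inconclusive. The proofs are in Appendix~\ref{app:bands}.

\section{Discussion}
\label{sec:disc}

For a regular non-flat density, $\beta_n/n$ estimates its mean uniformly on
the frame at rate $n^{-1/2}$, with a continuous Gaussian error. In this sense
one diagram behaves like a sample of size $n$. The covariance need not be
that of independent points, so calibration must still respect the
dependence. If the density itself varies between subjects, the band concerns
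one subject's mean diagram. Population statements then require the
replication used by \citet{BMMV}.

Three questions remain open. The first is the whole-frame theorem for flat
densities outside the planar \v Cech case, for which
Proposition~\ref{prop:flat} gives a sufficient condition and a weaker
necessary one. The second is uniformity over sets that are not rectangles,
such as the half-planes defined by lifetimes. The third is the optimal rate
in Theorem~\ref{thm:main}.

\begin{thebibliography}{99}

\bibitem[Adamczak et~al.(2022)]{APS}
R.~Adamczak, B.~Polaczyk, and M.~Strzelecki.
Modified log-Sobolev inequalities, Beckner inequalities and moment estimates.
\emph{J. Funct. Anal.}, 282:109349, 2022.

\bibitem[Ahlberg et~al.(2018)]{ATT}
D.~Ahlberg, V.~Tassion, and A.~Teixeira.
Sharpness of the phase transition for continuum percolation in $\R^2$.
\emph{Probab. Theory Related Fields}, 172:525--581, 2018.

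\bibitem[Aizenman et~al.(1987)]{AKN}
M.~Aizenman, H.~Kesten, and C.~M. Newman.
Uniqueness of the infinite cluster and continuity of connectivity functions
for short and long range percolation.
\emph{Comm. Math. Phys.}, 111:505--531, 1987.

\bibitem[Bagchi et~al.(2026a)]{BMMV}
P.~Bagchi, S.~Majhi, A.~Mitra, and \v Z.~Virk.
Statistical inference for persistence diagrams via landmark embeddings:
Minimax theory and finite approximation. arXiv:2609.07691, 2026a.

\bibitem[Bagchi et~al.(2026b)]{Local}
P.~Bagchi, E.~Bae, A.~Mitra, A.~D. Silberman, \v Z.~Virk, and S.~Majhi.
Where do two populations of persistence diagrams differ? Calibrated local
inference at a fixed budget. arXiv:2610.08292, 2026b.

\bibitem[Biscio et~al.(2020)]{BCHS}
C.~A.~N. Biscio, N.~Chenavier, C.~Hirsch, and A.~M. Svane.
Testing goodness of fit for point processes via topological data analysis.
\emph{Electron. J. Stat.}, 14:1024--1074, 2020.

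\bibitem[Carbery et~al.(1999)]{CCW}
A.~Carbery, M.~Christ, and J.~Wright.
Multidimensional van der Corput and sublevel set estimates.
\emph{J. Amer. Math. Soc.}, 12:981--1015, 1999.

\bibitem[Chatterjee and Sen(2017)]{CS}
S.~Chatterjee and S.~Sen. Minimal spanning trees and Stein's method.
\emph{Ann. Appl. Probab.}, 27:1588--1645, 2017.

\bibitem[Grimmett(1995)]{Grimmett}
G.~Grimmett. The stochastic random-cluster process and the uniqueness of
random-cluster measures. \emph{Ann. Probab.}, 23:1461--1510, 1995.

\bibitem[Hiraoka et~al.(2018)]{HST}
Y.~Hiraoka, T.~Shirai, and K.~D. Trinh. Limit theorems for persistence
diagrams. \emph{Ann. Appl. Probab.}, 28:2740--2780, 2018.

\bibitem[Krebs and Hirsch(2022)]{KH}
J.~Krebs and C.~Hirsch. Functional central limit theorems for persistent
Betti numbers on cylindrical networks.
\emph{Scand. J. Stat.}, 49:427--454, 2022.

\bibitem[Krebs and Polonik(2019)]{KP}
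J.~Krebs and W.~Polonik. On the asymptotic normality of persistent Betti
numbers. arXiv:1903.03280, 2019.

\bibitem[Krebs et~al.(2021)]{KRP}
J.~Krebs, B.~Roycraft, and W.~Polonik. On approximation theorems for the
Euler characteristic with applications to the bootstrap.
\emph{Electron. J. Stat.}, 15:4462--4509, 2021.

\bibitem[Lachi\`eze-Rey et~al.(2022)]{LPY}
R.~Lachi\`eze-Rey, G.~Peccati, and X.~Yang. Quantitative two-scale
stabilization on the Poisson space.
\emph{Ann. Appl. Probab.}, 32:3085--3145, 2022.

\bibitem[Last and Penrose(2017)]{LP}
G.~Last and M.~Penrose. \emph{Lectures on the Poisson Process}.
Cambridge University Press, 2017.

\bibitem[Majhi et~al.(2026)]{PALACE}
S.~Majhi, A.~Mitra, \v Z.~Virk, and P.~Bagchi. A closed-form
adaptive-landmark kernel for certified point-cloud and graph classification.
arXiv:2605.04046, 2026.

\bibitem[Nolin(2008)]{Nolin}
P.~Nolin. Critical exponents of planar gradient percolation.
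\emph{Ann. Probab.}, 36:1748--1776, 2008.

\bibitem[Penrose and Yukich(2001)]{PY}
M.~D. Penrose and J.~E. Yukich. Central limit theorems for some graphs in
computational geometry. \emph{Ann. Appl. Probab.}, 11:1005--1041, 2001.

\bibitem[Pollard(2002)]{Pollard}
D.~Pollard. \emph{A User's Guide to Measure Theoretic Probability}.
Cambridge University Press, 2002.

\bibitem[Roycraft et~al.(2023)]{RKP}
B.~Roycraft, J.~Krebs, and W.~Polonik. Bootstrapping persistent Betti numbers
and other stabilizing statistics. \emph{Ann. Statist.}, 51:1484--1509, 2023.

\bibitem[Tada(2026)]{Tada}
S.~Tada. Central limit theorems for persistent Betti numbers.
arXiv:2609.06510, 2026.

\bibitem[Thomas and Owada(2021)]{TO}
A.~M. Thomas and T.~Owada. Functional limit theorems for the Euler
characteristic process in the critical regime.
\emph{Adv. Appl. Probab.}, 53:57--80, 2021.

\end{thebibliography}

\appendix
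\section*{Appendix: Technical Details}

Put $\ell=2L$. Constants $C,c>0$ may change from line to line. They may depend
on $d,q,L,M,\gamma$, but not on $n,R,u$, or $g$. Probability spaces are
complete, so the suprema below are measurable.

We use three standard identities \citep[Chapters 4, 19, and 20]{LP}. Let $\eta$
be a Poisson process with finite intensity measure $\lambda(y)\,dy$. Let all
functionals grow at most polynomially in the number of points. Then
\begin{align}
\E\sum_{y\in\eta}h(y,\eta\setminus\{y\})&=\int\E h(y,\eta)\,\lambda(y)\,dy,
\label{eq:mecke}\\
\Cov\{F(\eta),F'(\eta)\}&=\int_0^1\!\!\int
\E\{D_yF(\eta)\,D_yF'(\eta^r)\}\,\lambda(y)\,dy\,dr .\label{eq:cov}
\end{align}
If $F$ depends only on the points in a cube $Q$, then
\begin{equation}\label{eq:russo}
\frac d{d\lambda}\E F(\Po_\lambda)=\int_Q\E D_yF(\Po_\lambda)\,dy .
\end{equation}
Identity \eqref{eq:cov} implies the Poincar\'e inequality
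$\Var F\le\int\E(D_yF)^2\lambda(y)\,dy$.

\section{Technical Proofs for Sections~\ref{sec:objects} and~\ref{sec:interface}}
\label{app:stab}

\subsection{Free and wired ranks}

Let $V$ be the $\mathbb F$-vector space with one basis vector $e_\sigma$ for
each nonempty finite $\sigma\subset\R^d$. Orient simplices by the
lexicographic order. Call $\sigma$ \emph{small} if it has at most $q+2$ points
and diameter at most $\ell$. Each rank in \eqref{eq:ranks} has the form
\[
F(\xi)=\dim U(\xi),\qquad U(\xi)=\spn\{v(\sigma):\sigma\subseteq\xi\},
\]
where $v(\sigma)\in\spn\{e_\tau:\tau\subseteq\sigma\}$, the map $v$ commutes
with translations, and $v(\sigma)=0$ unless $\sigma$ is small. Indeed, on the
relevant simplices $v(\sigma)$ is $e_\sigma$ for $F_1$ and $\partial e_\sigma$
for $F_2$ and $F_3$. For $F_4$, it is $\partial e_\sigma$ without the terms
$e_\tau$ with $\kappa(\tau)\le s$. In each case $v(\sigma)$ does not depend on
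the rest of $\xi$.

Fix one such $F$. For $y\notin\xi$, let
$W_y=\spn\{v(\sigma):y\in\sigma\subseteq\xi\cup\{y\}\}$. If $k(y,\xi)$ points
of $\xi$ lie within distance $\ell$ of $y$, then
$\dim W_y\le(1+k(y,\xi))^{q+1}$. For a subspace $U\subseteq V$, write
$[W_y:U]$ for the dimension of the image of $W_y$ in $V/U$. This is
nonincreasing in $U$, and $D_yF(\xi)=[W_y:U(\xi)]$. In particular,
\begin{equation}\label{eq:addone}
|D_y\beta^u(\xi)|\le4\,(1+k(y,\xi))^{q+1}.
\end{equation}

For a closed cube $Q$, let $Q^\circ$ be the set of points at distance greater
than $\ell$ from its complement. Put
$B_Q=\spn\{e_\tau:\tau\cap Q^\circ=\varnothing\}$. For $y\in Q^\circ\setminus\xi$,
define the free and wired increments
\[
a_Q^+(y,\xi)=[W_y:U(\xi\cap Q)],\qquad a_Q^-(y,\xi)=[W_y:U(\xi)+B_Q].
\]
Also put $\Gamma_Q(\xi)=\dim\{U(\xi\cap Q)\cap B_Q\}$.

\begin{lemma}[Boundary comparison]\label{lem:sandwich}
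Let $y\in Q^\circ\setminus\xi$.
\begin{enumerate}[(i)]
\item Both $a_Q^\pm$ depend on $\xi$ only through $\xi\cap Q$, and
$a_Q^-\le D_yF(\xi)\le a_Q^+=D_yF(\xi\cap Q)$.
\item When $Q$ is enlarged, $a_Q^+$ cannot increase and $a_Q^-$ cannot decrease.
\item $D_y\Gamma_Q=a_Q^+-a_Q^-$.
\item $\Gamma_Q$ is nondecreasing in $\xi$. It is at most the number of small
subsets of $\xi\cap(Q\setminus Q^\circ)$.
\end{enumerate}
\end{lemma}

\begin{proof}
A small set that meets $Q^\circ$ lies in $Q$. Hence $W_y$ depends only on
$\xi\cap Q$, and $v(\sigma)\in B_Q$ whenever $\sigma\not\subseteq Q$. Thus
\[
U(\xi\cap Q)\subseteq U(\xi)\subseteq U(\xi)+B_Q=U(\xi\cap Q)+B_Q,
\]
which gives (i). Enlarging $Q$ enlarges $U(\xi\cap Q)$ and shrinks $B_Q$, which
gives (ii). Next, $\Gamma_Q$ is the dimension of $U(\xi\cap Q)$ minus the
dimension of its image in $V/B_Q$. Adding $y$ increases these dimensions by
$a_Q^+$ and $a_Q^-$, which gives (iii). Finally, $U(\xi\cap Q)$ increases with
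$\xi$, while $B_Q$ is fixed. A vector in their intersection involves only
small subsets of $\xi\cap Q$ that miss $Q^\circ$. This gives (iv).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:avg}}

For each of the four ranks, set
\[
\phi_R^\pm(\lambda)=\E\,a_{Q_R}^\pm(0,\Po_\lambda\cap Q_R),\qquad
\theta_R=\phi_R^+-\phi_R^-\ge0 .
\]
Let $\mathcal C$ consist of the configurations for which $a_{Q_R}^+=a_{Q_R}^-$
at $y=0$ for all four ranks. Lemma~\ref{lem:sandwich}(i) shows that this is a
certificate. The increments are integers, so $p_{u,R}$ is at most the sum of
the four functions $\theta_R$. It suffices to prove the three bounds for
$\theta_R$.

Take $Q=[0,R]^d$. For $y\in Q^\circ$ we have $Q\subseteq y+Q_R$. Parts (ii) and
(iii) of the lemma and translation invariance give
$\E D_y\Gamma_Q(\Po_\lambda)\ge\theta_R(\lambda)$. For all other $y$, part (iv)
gives $D_y\Gamma_Q\ge0$. Since $R\ge4\ell$, the volume of $Q^\circ$ is at least
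$(R/2)^d$. Integrating \eqref{eq:russo} and using part (iv) again,
\begin{equation}\label{eq:surface}
(R/2)^d\int_0^M\theta_R(\lambda)\,d\lambda\le\E\Gamma_Q(\Po_M)
\le C\operatorname{vol}(Q\setminus Q^\circ)\le CR^{d-1}.
\end{equation}
This is the first bound.

If $k(0,\xi)=0$, then $W_0$ is contained in the line spanned by $e_{\{0\}}$.
That coordinate vanishes on $U(\xi)+B_{Q_R}$, so the two increments agree.
Therefore $\theta_R(\lambda)\le\E\{(1+k)^{q+1};k\ge1\}\le C\lambda$, where
$k=k(0,\Po_\lambda)$.

For the last bound, add a point $z$ to $\xi$. If $\|z\|>\ell$, then $W_0$ is
unchanged and the subspaces in the definition of $a^\pm_{Q_R}$ grow. Hence
$D_za^\pm_{Q_R}\le0$. For all $z$ we have $D_za^\pm_{Q_R}\le(2+k)^{q+1}$. By
\eqref{eq:russo},
\begin{equation}\label{eq:semi}
(\phi_R^\pm)'\le C\quad\text{and}\quad0\le\phi_R^\pm\le C\qquad\text{on }[0,M].
\end{equation}
It follows that $\int_0^M|\theta_R'|\le C$. Divide $[0,M]$ into
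$\lceil MR\rceil$ equal intervals $I$. Their length lies in $[1/(2R),1/R]$, so
\[
\sum_I\sup_I\theta_R\le2R\int_0^M\theta_R+\int_0^M|\theta_R'|\le C .
\]
Thus $\int\theta_R\,d\mu\le C\max_I\mu(I)$. \qed

\subsection{Proof of Theorem~\ref{thm:verify}}

Let $f\le M$. For bounded $R$ the empty certificate suffices, so we consider
only large $R$. Part (i) follows from Theorem~\ref{thm:avg} with $\mu$ the law
of $f(X)$.

\paragraph{Part (ii).}
Let $O_s$ be the union of the closed discs of radius $s$ around the points.
By the persistent nerve theorem, $\beta^u=0$ for $q\ge2$, and for $q=0$ it is
the number of components of $O_t$. For $q=0$ we may therefore assume $s=t$.
For $q=1$, Alexander duality shows that $\beta^u+1$ is the number of components
of $O_s^c$ that meet $O_t^c$.

For $r\ge100L$, let $E_r$ be the event that $Q_{2r}\setminus Q_r$ contains a
simple closed curve around the origin that either lies in $O_s$, or lies in
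$O_s^c$ and meets $O_t^c$. Suppose $E_r$ holds and $3r\le R$. The origin affects
$O_s$ and $O_t$ only inside the curve. Points outside $Q_R$ affect them only
outside it. If a component of the relevant set contains the curve, it is
counted whether or not these points are present. Every other component lies
wholly inside or wholly outside the curve. Thus
$D_0\beta^u(\xi)=D_0\beta^u(\xi\cap Q_R)$, and the union of the events $E_r$
with $r=100L\cdot4^j\le R/3$ is a certificate. These events are independent
under $\Po_\lambda$. It remains to show $\Pr(E_r)\ge c$, uniformly in
$\lambda\le M$ and $u\in\T$, since then $p_{u,R}(\lambda)\le CR^{-c}$.

For unit discs at the critical intensity, the probability of an occupied
crossing of a rectangle of fixed aspect ratio and height at least one is
bounded away from zero and one \citep[Theorem 1.1]{ATT}. Planar duality, the
FKG inequality, scaling, and monotonicity in the intensity then give a
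universal $c_0>0$ with the following property. For every $\lambda$ and
$s\le L$, the annulus contains a curve around the origin in $O_s$ with
probability at least $c_0$, or contains one in $O_s^c$ with probability at
least $c_0$. The first case finishes the proof.

In the second case, consider the four square grids of side $4L$ with offsets
in $\{0,2L\}^2$. The core of a square is the concentric square of side $2L$.
The cores cover the plane, so a curve around $Q_r$ meets at least $r/L$ of
them. For one of the grids, with probability at least $c_0/4$, some such curve
in $O_s^c$ meets at least $r/(4L)$ cores. Empty each square of that grid that
meets the annulus, independently with probability $\epsilon=L/r$. The curve
remains in $O_s^c$, and the core of an emptied square lies in $O_t^c$. The
modified process therefore satisfies $E_r$ with probability at least
$(c_0/4)(1-e^{-1/4})$.

On one square, the likelihood ratio of the modified process with respect to
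$\Po_\lambda$ has second moment $1+\epsilon^2(e^{16\lambda L^2}-1)$. There are
at most $C\epsilon^{-2}$ squares, so the full likelihood ratio has second
moment at most $C$. The Cauchy--Schwarz inequality gives $\Pr(E_r)\ge c$.

\paragraph{Part (iii).}
Write $u\ne(0,0)$ as $au_0$ with $u_0=(s_0,L)$ and $0<a\le1$. Since
$\beta^{au_0}(a\xi)=\beta^{u_0}(\xi)$, dilating the certificate of
Theorem~\ref{thm:avg} at $u_0$ gives one at $u$. It has radius $aR\le R$ and
failure probability $p_{u_0,R}(\lambda a^d)$. For $\lambda\le M$,
\[
\int_0^1p_{u_0,R}(\lambda a^d)\,da\le\int_0^Mp_{u_0,R}(w)\,\frac{dw}w\le CR^{-1/2}.
\]
The last step splits the integral at $R^{-1/2}$ and uses the first two bounds
of Theorem~\ref{thm:avg}. Hence $h_R(u)=\E\,p_{u_0,R}(f(X)a^d)$ satisfies
$\int_\T h_R\le CR^{-1/2}$. The sum of $R^{1/4}h_R(u)$ over large dyadic $R$ is
thus integrable on $\T$. By Markov's inequality and inner regularity, it is
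bounded on a compact set $\U$ whose complement has area less than
$\varepsilon$. Rounding $R$ down to a power of two gives
Assumption~\ref{ass:stab} with exponent $1/4$. \qed

\subsection{Proof of Proposition~\ref{prop:flat}}

For the rank $F_j$, let $\phi_j(\lambda;u)$ be the decreasing limit of
$\phi_R^+(\lambda)$. Then $\phi_R^-\le\phi_j\le\phi_R^+$. If
$y+Q_r\subseteq Q=[0,R]^d$ with $r>\ell$, Lemma~\ref{lem:sandwich} places
$\E D_yF_j(\Po_\lambda\cap Q)$ between $\phi_j$ and $\phi_r^+$. Its average over
$y\in Q$ therefore tends to $\phi_j$. By \eqref{eq:russo} and bounded
convergence, $\rho_j(\lambda;u)=\int_0^\lambda\phi_j(w;u)\,dw$.

For (i), use \eqref{eq:surface} and \eqref{eq:semi} on $[0,M+1]$, and let
$h=R^{-1/2}$. For $h\le\lambda\le M$,
\[
\theta_R(\lambda)\le\frac1h\int_{\lambda-h}^\lambda\phi_R^+
-\frac1h\int_\lambda^{\lambda+h}\phi_R^-+Ch
\le\frac1h\int_{\lambda-h}^\lambda\rho_j'
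-\frac1h\int_\lambda^{\lambda+h}\rho_j'+\frac C{Rh}+Ch .
\]
The H\"older hypothesis bounds this by a constant times a positive power of
$h$. For $\lambda<h$, use $\theta_R(\lambda)\le C\lambda$.

For (ii), put $\phi=\phi_1-\phi_2-\phi_3+\phi_4$, and let $N$ be the number of
points. By \eqref{eq:cov} and the first paragraph,
$\Cov\{\G_n^{\rm Po}(u),N/\sqrt n\}\to\phi(1;u)$. By \eqref{eq:addone} and the
Poincar\'e inequality, the variables $\G_n^{\rm Po}(u)$ are bounded in $L^2$.
If $G$ is the limit process, H\"older's inequality and uniform integrability give
\[
|\phi(1;u)-\phi(1;u')|\le C\|G(u)-G(u')\|_{4/3}.
\]
The right side tends to zero as $u'\to u$, because $G$ is continuous and its
values are bounded in $L^2$. Scaling gives
$\phi(\lambda;u)=\phi(1;\lambda^{1/d}u)$ for $0<\lambda\le1$. Hence
$\rho(\cdot;u)$ is the integral of a continuous function. \qed

\subsection{Verification of Example~\ref{ex:noise}}

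Here constants may depend on $f$. The density is bounded and has an integrable
gradient, so Assumption~\ref{ass:reg} holds. Let $I$ be an interval of length
$h\le1$. Differentiating the Gaussian kernel shows that the radial derivative
satisfies $\partial_rf\le-f$ outside some ball $B$ centered at the origin. On
each ray outside $B$, therefore, $\int f\,\mathbf 1_{\{f\in I\}}\,dr\le h$.
Splitting at radius $r=h^{-1/d}$,
\[
\Pr\{f(X)\in I,\ X\notin B\}\le Cr^{d-1}h+\Pr(\|X\|>r)\le Ch^{1/d}.
\]
The density is real analytic and nonconstant. Every point thus has a
surrounding ball on which some directional derivative, of some order
$k\ge1$, is bounded away from zero. If $|\psi^{(k)}|\ge c$ on an interval, then
$\{\psi\in I\}$ has length at most $C_k(h/c)^{1/k}$ \citep{CCW}. Fubini's
theorem and a finite cover of $\overline B$ complete the verification. \qed

\section{Technical Proofs for Section~\ref{sec:prob}}
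\label{app:prob}

We may assume that $n$ is large. Put $\lambda(y)=g(n^{-1/d}y)$, so that
$\lambda\le M$ and $\int\lambda=n$. Let $Y_1,Y_2,\dots$ be i.i.d.\ with density
$\lambda/n$, and let $\eta_k=\{Y_1,\dots,Y_k\}$. Let $N$ be an independent
Poisson variable with mean $n$. Then $\eta=\eta_N$ is a Poisson process with
intensity $\lambda$. Write $\overline F=F(\eta)-\E F(\eta)$. We consider radii
\[
1\le R\le R_n:=n^{a_0},\qquad a_0=\frac\gamma{24d(d+2)(q+1)}.
\]
They satisfy $R^{d+2}\le n^{\gamma/d}$ and $R^{6d(q+1)}\le n^{1/4}$.

\subsection{Moment bounds from local certificates}

Write $Z\prec h$ if $\|Z\|_p\le C_{p,\epsilon}n^\epsilon h$ for all $p\ge1$ and
$\epsilon>0$. Taking $p$ large shows that such a bound is preserved by a
maximum over polynomially many variables. It is also preserved by conditioning
on an event of probability at least $n^{-2}$. By Stirling's formula,
\begin{equation}\label{eq:transfer}
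F(\eta)\prec h\quad\Longrightarrow\quad F(\eta_k)\prec h
\qquad\text{for }|k-n|\le\sqrt{n\log n}.
\end{equation}
Let $\Xi(\xi)$ be one plus the largest number of points in a cube of the unit
grid. Summing Poisson moments over the cubes gives $\E\,\Xi(\eta)^p\le C_pn$ for
all $p$. Hence $\Xi(\eta)\prec1$. By \eqref{eq:addone},
$|D_y\beta^u|\le C\Xi^{q+1}$.

We use the moment inequality of \citet[Section 4]{APS}. For $p\ge2$,
\begin{equation}\label{eq:moment}
\|\overline F\|_p\le C\sqrt p\,\bigg\|\Big\{\int(D_yF(\eta))^2\lambda(y)\,dy
+\sum_{y\in\eta}(D_yF(\eta\setminus\{y\}))^2\Big\}^{1/2}\bigg\|_p .
\end{equation}

\begin{lemma}[Concentration]\label{lem:conc}
Let $j\ge0$ be fixed.
\begin{enumerate}[(i)]
\item If $|D_yF(\xi)|\le h\,\Xi(\xi)^j$ for all $y,\xi$, then
$\overline F\prec h\sqrt n$.
\item Suppose $|D_yF(\xi)|\le C\,\Xi(\xi)^jJ(y,\xi)$, where $J\in\{0,1\}$
depends only on $y$ and $\xi\cap(y+Q_R)$. If
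$\int\E J(y,\eta)\lambda(y)\,dy\le n\delta$, then
$\overline F\prec(n\delta+R^d\sqrt n)^{1/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
In (i), the expression in braces in \eqref{eq:moment} is at most
$h^2\Xi^{2j}(n+N)$. In (ii), it is at most $C\Xi^{2j}S(\eta)$, where
\[
S(\xi)=\int J(y,\xi)\lambda(y)\,dy+\sum_{y\in\xi}J(y,\xi\setminus\{y\}).
\]
By \eqref{eq:mecke}, $\E S\le2n\delta$. Locality gives $|D_zS|\le CR^d\,\Xi$.
Part (i) then yields $S\prec n\delta+R^d\sqrt n$.
\end{proof}

The total variation distance between two Poisson processes is at most the
$L^1$ distance between their intensities. For $y=n^{1/d}x$, compare
$(\eta-y)\cap Q_R$ with $\Po_{f(x)}\cap Q_R$. The average of their distance
under $\lambda(y)\,dy/n=g(x)\,dx$ is at most
\begin{equation}\label{eq:tv}
M\int_{Q_R}\int|g(x+n^{-1/d}z)-f(x)|\,dx\,dz\le CR^{d+1}n^{-\gamma/d}\le C/R .
\end{equation}
Let $J_u(y,\xi)$ indicate that $(\xi-y)\cap Q_R$ fails the certificate at $u$.
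Assumption~\ref{ass:stab}, \eqref{eq:tv}, and $\|g-f\|_1\le C/R$ give
\begin{equation}\label{eq:fail}
\int\E J_u(y,\eta)\lambda(y)\,dy\le CnR^{-\gamma},\qquad u\in\U .
\end{equation}

\subsection{Oscillation}

\begin{lemma}[Uniform oscillation]\label{lem:osc}
If $u,u'\in\U$ and $|u-u'|\le R^{-d-1}$, then
\begin{equation}\label{eq:varinc}
\Var\{\G_n^{\rm Po}(u)-\G_n^{\rm Po}(u')\}\le CR^{-\gamma/2}.
\end{equation}
Moreover,
\[
\sup\big\{|\G_n(u)-\G_n(u')|:u,u'\in\U,\ |u-u'|\le\tfrac12R^{-d-1}\big\}
\prec R^{-\gamma/2},
\]
and the same bound holds for $\G_n^{\rm Po}$.
\end{lemma}

\begin{proof}
By homogeneity, the set of $(y_1,\dots,y_j)$ with
$\kappa(\{0,y_1,\dots,y_j\})\le t$ has volume $c_jt^{dj}$, with $c_j\le C$ for
$j\le q+1$. Singletons have $\kappa=0$. Hence, for an interval
$I\subseteq(0,L]$ of length $|I|$ and any $y$,
\begin{equation}\label{eq:thin}
\E\#\{\sigma\subseteq\eta\cup\{y\}:y\in\sigma,\ \sigma\text{ small},\
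\kappa(\sigma)\in I\}\le C|I| .
\end{equation}

Let $u=(s,t)$ and $u'=(s',t')$ be as in \eqref{eq:varinc}. Set $J(y,\xi)=1$ if
$J_u=1$, or $J_{u'}=1$, or $(\xi\cup\{y\})\cap(y+Q_R)$ has a small subset with
$\kappa$-value in $(s\wedge s',s\vee s']\cup(t\wedge t',t\vee t']$. Otherwise
set $J=0$. If $J=0$, both increments $D_y\beta^u$ and $D_y\beta^{u'}$ can be
computed in $y+Q_R$, where the relevant complexes coincide. So the increments
are equal. By \eqref{eq:fail}, \eqref{eq:thin}, and \eqref{eq:mecke},
\[
\int\E J\,\lambda\le Cn(R^{-\gamma}+R^d|u-u'|)\le CnR^{-\gamma}.
\]
The Poincar\'e inequality, \eqref{eq:addone}, and the Cauchy--Schwarz inequality
give \eqref{eq:varinc}. Since $R^d\sqrt n\le n/R$, Lemma~\ref{lem:conc}(ii) gives
\begin{equation}\label{eq:pair}
\G_n^{\rm Po}(u)-\G_n^{\rm Po}(u')\prec R^{-\gamma/2}.
\end{equation}

Take a $1/n$-net of $\U$ with $O(n^2)$ points. The bound \eqref{eq:pair} holds
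for the maximum over pairs of net points at distance at most $R^{-d-1}$. It
remains to control the oscillation near a net point $u_0=(s_0,t_0)$. Let $I$ and
$I'$ be the parts of $(0,L]$ within $1/n$ of $s_0$ and $t_0$. Let $S_I$ count the
small subsets with $\kappa$-value in $I$. Inserting or deleting one row or
column changes a rank by at most one, so \eqref{eq:ranks} gives
\[
\sup_{|u-u_0|\le1/n}|\beta^u-\beta^{u_0}|\le3(S_I+S_{I'}).
\]
By \eqref{eq:thin} and \eqref{eq:mecke}, $\E S_I\le C$. Apply
Lemma~\ref{lem:conc}(ii) to $S_I$ with $J=\mathbf 1\{D_yS_I\ne0\}$, radius
$\max(1,\ell)$, and $\delta=C/n$. This gives $S_I\prec n^{1/4}$, and likewise for
$S_{I'}$. Since $n^{-1/4}\le R^{-\gamma/2}$, the uniform bound follows for
$\G_n^{\rm Po}$.

By \eqref{eq:transfer}, the same bound holds for
$n^{-1/2}\{\beta^u(\eta_n)-\E\beta^u(\eta)\}$. Subtracting the expectation of
this process gives the bound for $\G_n$.
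\end{proof}

\subsection{The limiting covariance}

\begin{lemma}[Covariance convergence]\label{lem:covlim}
The uniform limits $\Sigma$ and $m$ exist. Uniformly in $u,u'\in\U$,
\[
\Cov\{\G_n^{\rm Po}(u),\G_n^{\rm Po}(u')\}=\Sigma(u,u')+O(n^{-c}),\qquad
\Cov\{\G_n^{\rm Po}(u),N/\sqrt n\}=m(u)+O(n^{-c}).
\]
\end{lemma}

\begin{proof}
Express the first covariance by \eqref{eq:cov}. All increments in that
expression have bounded moments by \eqref{eq:addone}, and $\eta^r$ has the same
law as $\eta$. Replace each increment by its value computed in $y+Q_R$. By
\eqref{eq:fail} and the Cauchy--Schwarz inequality, the error is
$O(R^{-\gamma/2})$.

The pair $(\eta,\eta^r)$ is built from three independent Poisson processes
with intensities $r\lambda$, $(1-r)\lambda$, and $(1-r)\lambda$. By
\eqref{eq:tv} and the Cauchy--Schwarz inequality, replacing $\lambda$ on
$y+Q_R$ by the constant $f(x)$ costs $O(R^{-1/2})$. Replacing the outer weight
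$g$ by $f$ costs $O(1/R)$. The covariance is therefore within $CR^{-\gamma/2}$
of $\Sigma_R(u,u')$, for every $R\le R_n$.

Since $\Sigma_R$ does not depend on $n$, it follows that
$|\Sigma_R-\Sigma_{R'}|\le2CR^{-\gamma/2}$ for all $R'\ge R$. Thus $\Sigma$
exists, and taking $R=R_n$ proves the first claim. The second follows in the
same way, using $D_yN=1$.
\end{proof}

The kernels $\Sigma$ and $\Sigma-m\otimes m$ are the limiting covariances of
$\G_n^{\rm Po}$ and $\G_n^{\rm Po}-m\,(N-n)/\sqrt n$. They are therefore
positive semidefinite. By \eqref{eq:varinc}, both associated Gaussian fields
have increments of variance at most $C|u-u'|^{\gamma/(2d+2)}$. Dudley's entropy
bound gives versions with H\"older continuous paths, and
\begin{equation}\label{eq:gosc}
\E\sup_{|u-u'|\le h}|\G(u)-\G(u')|\le Ch^c .
\end{equation}

\subsection{Approximation by independent summands}

\begin{lemma}[Block approximation]\label{lem:block}
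There are $c_1>0$ and countably many independent centered processes $Z_Q$ whose
sum $Z$ satisfies, uniformly in $u,u'\in\U$,
\begin{gather*}
\E|\G_n(u)-Z(u)|\le Cn^{-c_1},\qquad\sum_Q\E|Z_Q(u)|^3\le Cn^{-c_1},\\
\big|\Cov\{Z(u),Z(u')\}-\Cov\{\G(u),\G(u')\}\big|\le Cn^{-c_1}.
\end{gather*}
The same holds for $\G_n^{\rm Po}$ and the field with covariance $\Sigma$.
\end{lemma}

\begin{proof}
Take $R=R_n$, and tile $\R^d$ by cubes $Q$ of side $R^2$. Call $y$ a border
point if $y+Q_R$ is not contained in one tile. Averaging over the offset of the
tiling shows that we can make the $\lambda$-mass of the border points at most
$2dn/R$. Put $b^u(\xi)=\sum_Q\beta^u(\xi\cap Q)$. Its increments also satisfy
\eqref{eq:addone}. If $y$ is not a border point and $J_u(y,\xi)=0$, the
certificate applies to both $\xi$ and its restriction to the tile of $y$. Then
$D_yb^u=D_y\beta^u$. By \eqref{eq:fail} and Lemma~\ref{lem:conc}(ii),
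\begin{equation}\label{eq:block}
\overline{\beta^u}-\overline{b^u}\prec\sqrt n\,R^{-\gamma/2}.
\end{equation}
By \eqref{eq:transfer}, the same bound holds for the functionals evaluated at
$\eta_n$ and centered at their own means.

We next remove the fluctuation of $N$, following the scheme of \citet{PY}. Put
\[
A(\xi)=\frac1n\int D_yb^u(\xi)\lambda(y)\,dy,\qquad
\widetilde m(u)=\E A(\eta),\qquad H(\xi)=b^u(\xi)-\widetilde m(u)\,\#\xi .
\]
Then $|\widetilde m(u)|\le C$. A new point changes the integrand of $A$ only on
its own tile, so $|D_zA|\le CR^{2d}\,\Xi^{q+1}/n$. Let $w=\sqrt{n\log n}$.
Lemma~\ref{lem:conc}(i) and \eqref{eq:transfer} give
$A(\eta_k)-\widetilde m(u)\prec n^{-1/4}$ for $|k-n|\le w$. Now
\[
H(\eta_{k+1})-H(\eta_k)=\{D_{Y_{k+1}}b^u(\eta_k)-A(\eta_k)\}
+\{A(\eta_k)-\widetilde m(u)\}.
\]
The first terms are martingale differences, and each is $\prec1$. Burkholder's
inequality gives
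\[
\max_{|k-n|\le w}|H(\eta_k)-H(\eta_n)|\prec w^{1/2}+wn^{-1/4}\prec n^{1/4}.
\]
Also $\Pr(|N-n|>w)\le n^{-1/3}$. By Lemma~\ref{lem:conc}(i) and
\eqref{eq:transfer}, both $H(\eta)-\E H(\eta)$ and $H(\eta_n)-\E H(\eta)$ are
$\prec\sqrt n$. Applying the Cauchy--Schwarz inequality on the exceptional
event, we obtain
\begin{equation}\label{eq:depois}
\E|H(\eta)-H(\eta_n)|\le Cn^{2/5}.
\end{equation}

Define $Z_Q(u)=n^{-1/2}\{H(\eta\cap Q)-\E H(\eta\cap Q)\}$, so that
$Z(u)=n^{-1/2}\overline H$. The variables $H(\eta_n)$ and $b^u(\eta_n)$ differ by
a constant. The first claim therefore follows from \eqref{eq:depois} and the
binomial version of \eqref{eq:block}.

The count $N_Q=\#(\eta\cap Q)$ is Poisson with mean $\mu_Q\le MR^{2d}$, and
$|H(\eta\cap Q)|\le CN_Q^{q+1}$. Hence
\[
\sum_Q\E|Z_Q(u)|^3\le Cn^{-3/2}\sum_Q\mu_Q(1+\mu_Q)^{3q+2}
\le Cn^{-1/2}R^{6d(q+1)}\le Cn^{-1/4}.
\]
By \eqref{eq:cov}, $\widetilde m(u)=\Cov\{b^u(\eta),N\}/n$. The covariance of
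$Z$ is thus $\Cov\{b^u(\eta),b^{u'}(\eta)\}/n-\widetilde m(u)\widetilde m(u')$.
The last claim follows from \eqref{eq:block} and Lemma~\ref{lem:covlim}. For the
Poisson process, take $H=b^u$ and omit \eqref{eq:depois}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Only the coupling remains. We use Yurinskii's theorem in the form given by
\citet[Chapter 10]{Pollard}. If $\zeta_i$ are finitely many independent centered
vectors in $\R^k$ and $\delta>0$, their sum can be coupled with a centered
Gaussian vector $G'$ of the same covariance so that
\[
\Pr\Big(\Big\|\sum_i\zeta_i-G'\Big\|>3\delta\Big)\le CB(1+|\log B|),\qquad
B=k\delta^{-3}\sum_i\E\|\zeta_i\|^3 .
\]
It applies to the $Z_Q$ after merging all but finitely many tiles into one
summand of arbitrarily small third moment.

Decrease $c_1$ so that $c_1\le a_0$, and put $h=n^{-c_1/20}$. Take an $h$-net of
$\U$ with $k\le Ch^{-2}$ points, and restrict all processes to this net.
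Lemma~\ref{lem:block} gives three estimates. First,
\[
\E\max|\G_n-Z|\le Ckh^{20}\le Ch^{18}.
\]
Second, Yurinskii's theorem applies to $Z$ with $\delta=h$ and
$B\le Ck^{5/2}h^{17}\le Ch^{12}$. Third, let $S'$ and $S$ be the covariance
matrices of $Z$ and $\G$. Generate $G'$ and $\G$ on the net from one standard
Gaussian vector, using the positive square roots of these matrices. The
Powers--St\o rmer inequality gives
\[
\E\|G'-\G\|^2=\|S'^{1/2}-S^{1/2}\|_{\rm HS}^2\le\|S'-S\|_{\rm tr}
\le Ck^2h^{20}\le Ch^{16}.
\]
Glue these couplings, and extend $\G$ from the net to $\U$ using its conditional
law. With probability at least $1-Ch$, the processes $\G_n$ and $\G$ then differ
by at most $Ch$ on the net.

Apply Lemma~\ref{lem:osc} with $R=(2h)^{-1/(d+1)}\le R_n$, together with
\eqref{eq:gosc}. The expected oscillation of each process at distance $h$ is at
most $Cn^{-c}$. Markov's inequality completes the proof, after decreasing $c$.
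The Poisson case is identical. \qed

\subsection{Proof of Proposition~\ref{prop:nondeg}}

Take $g=f$ and $u=(L,L)$, and allow constants to depend on $f$. By
Lemma~\ref{lem:covlim}, $\Var\G(u)$ is the limit of
$n^{-1}\Var\{\beta^u(\eta)-m(u)N\}$. Tile space by cubes of side $10L$. Call a
tile special if it contains exactly $2q+2$ points, all in the concentric cube of
side $4L$. No simplex of $K_L$ joins these points to another tile. Condition on
which tiles are special and on the points in the others. This fixes $N$, and
the special tiles contribute independently to $\beta^u$. Hence
\[
\Var\{\beta^u(\eta)-m(u)N\}\ge\sum_Qv_Q,\qquad
v_Q=\min_{z\in\R}\E\big[\{\beta^u(\eta\cap Q)-z\}^2;\ Q\text{ special}\big].
\]
The variable $\beta^u(\eta\cap Q)$ is bounded on special tiles. So $v_Q$ is a
Lipschitz function of the intensity in $L^1(Q)$.

Place points at distance $r$ from the center of the tile, in both directions
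along $q+1$ coordinate axes, with $r$ slightly larger than $L$. For both
filtrations, $K_L$ is then the boundary of a cross-polytope, which is a
$q$-sphere. A tight cluster gives a full simplex instead. These complexes have
different values of $\beta^u$, and both persist under small perturbations. Thus
$v_Q\ge c_\epsilon>0$ for constant intensities in $[\epsilon,M]$.

By Assumption~\ref{ass:reg}, replacing $\lambda$ by its average on each tile
changes it by $o(n)$ in $L^1$. For small $\epsilon$, at least $cn$ tiles therefore
have average at least $\epsilon$. It follows that
$\sum_Qv_Q\ge c\,c_\epsilon n-o(n)$. \qed

\section{Technical Proofs for Section~\ref{sec:bands}}
\label{app:bands}

\begin{proof}[Proof of Theorem~\ref{thm:band}]
The field $\G$ is a nonzero centered Gaussian element of the separable space
$C(\T)$. On $(0,\infty)$, the distribution function of $\sup_\T|\G|$ is therefore
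positive, log-concave, and less than one. It has no atom at zero, because some
coordinate has positive variance. Hence it is continuous and strictly
increasing on $[0,\infty)$.

On the event that $\widehat f_n$ satisfies \eqref{eq:near}, apply
Theorem~\ref{thm:main} conditionally with $g=\widehat f_n$. Its constants do not
depend on $g$, so $\widehat c_n/\sqrt n$ converges in probability to the stated
quantile. Applying the theorem with $g=f$ gives the coverage.

For the histogram, let $\pi_j\le Mn^{-1/2}$ be the bin probabilities.
Assumption~\ref{ass:reg} bounds the $L^1$ bias by $Cn^{-\gamma/(2d)}$. For
$r\ge1$, the expected stochastic $L^1$ error is at most
\[
\sum_j\min\{\sqrt{\pi_j/n},\,2\pi_j\}\le Cr^{d/2}n^{-1/4}+2\Pr(\|X\|>r).
\]
This is polynomially small for $r=n^{1/(4d)}$. With $k=\lceil6M\sqrt n\rceil$,
the probability that some bin contains at least $k$ points is at most
$\sum_j(en\pi_j/k)^k\le n2^{1-k}$. So $\widehat f_n\le7M$ with probability
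tending to one. Markov's inequality gives \eqref{eq:near} with a larger $M$ and
a smaller $\gamma$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cert}]
On the coverage event, $\Lambda_n$ and $\E\Lambda_n$ differ by at most
$4\widehat c_n$ on every half-open rectangle with corners in $\T$. Part (i)
follows from
\[
(r-|z-p|)_+=\int_0^r\mathbf 1\{z\in p+(-a,a]^2\}\,da .
\]
For (ii), a point with birth at most $s$ and death greater than $t$ is farther
than $\tau$ from the diagonal. If it moves by at most $\tau$, it lands at a point
with birth at most $s+\tau$ and death greater than $t-\tau$. A transport with all
displacements at most $\tau$ would therefore give
$\E\beta_n(s,t)\le\E\beta_n'(s+\tau,t-\tau)$. This contradicts the stated
inequality when both bands cover.
\end{proof}

\end{document}
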